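# MEANS WHICH DETERMINE THE LAW OF A RANDOM DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $P=\sum P_j\delta_{V_j}+(1-\sum P_j)Q$, where the $V_j$ are independent with a known distribution $Q$ of finite mean, and the random weights $P_1\ge P_2\ge\cdots\ge0$, $\sum P_j\le1$, are independent of the $V_j$ but otherwise arbitrary. We show that for suitable $Q$ the distribution of the single variable $\int x\,dP(x)$ determines the joint distribution of all the weights, and hence the law of $P$. Such $Q$ are generic in the Wasserstein topology and can have arbitrarily light tails. On the line none of them is bounded, weights of sum less than one being allowed, whereas in every higher dimension there are bounded ones. If the characteristic function of a univariate $Q$ is a smooth solution on $(0,\infty)$ of a linear differential equation with polynomial coefficients, then not even the weights of a Dirichlet process are determined.

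*Key words and phrases.* Dirichlet process, species sampling model, mean, partition structure, identifiability.

**1. Introduction and summary.** A Dirichlet process (Ferguson, 1973) is a special case of the species sampling model of Pitman (1996),

$$P=\sum_{j=1}^\infty P_j\delta_{V_j}+\Big(1-\sum_{j=1}^\infty P_j\Big)Q. \tag{1}$$

Here $V,V_1,V_2,\dots$ are independent with distribution $Q$, called the base. The weights are independent of them and take values in

$$\nabla=\{p=(p_1,p_2,\dots):\ p_1\ge p_2\ge\cdots\ge0,\ \textstyle\sum p_j\le1\}.$$

By Kingman (1978), distributions on $\nabla$ correspond one-to-one to laws of exchangeable random partitions. We write $\mu(P)=\int x\,dP(x)$.

Yamato (1984) computes the characteristic function of $\mu(P)$ for the Dirichlet process by conditioning on the weights. His two examples show how much a mean can lose. With a Cauchy base its distribution does not depend on the weights, and with a normal base it depends on them only through the distribution of $\sum P_j^2$. We ask whether there is a base for which nothing is lost. We call a distribution $Q$ with finite first moment *determining* if different distributions of the weights on $\nabla$ always give different distributions of $\mu(P)$.

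For the Dirichlet process, Cifarelli and Regazzini (1990) find the distribution of $\mu(P)$, and Lijoi and Regazzini (2004) show that it determines the base when the total mass is known. For unknown weights there are three earlier results.

- For nonrandom weights, the theorem of Marcinkiewicz (1939) on linear forms gives uniqueness when $Q$ has all moments and is neither normal nor degenerate.
- For random weights, Pitman (2018) shows that their distribution is determined if the distribution of the mean is known for all bases.
- Björnberg, Mailler, Mörters and Ueltschi (2020) use one base, a Bernoulli distribution with parameter different from $1/2$, and obtain uniqueness within residual allocation models. They also give an example, due to Holroyd, which shows that for general weights all the Bernoulli bases together are insufficient.

As far as we know, no determining base has been given before.

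Section 2 reduces the question to one about signed measures on $\nabla$.

Section 3 contains the main result, Proposition 1. A distribution on the line is determining if it satisfies Carleman's condition and its tail $T(x)=Q((x,\infty))$ is positive with $\limsup_{x\to\infty}T(\lambda x)/T(x)>0$ for every $\lambda>1$. For instance, a normal distribution becomes determining when suitable remote intervals are removed from its support. It follows that determining bases are generic and can have arbitrarily light tails. This is sharp, since no bounded base is determining. We also show that the normal, gamma, beta and other classical bases fail even for the Dirichlet process, while the exponential of the maximum of a certain normal random walk is determining.

Section 4 shows that the multivariate case is different. There are determining distributions on the unit disc whose densities are real analytic and arbitrarily close to constant.

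**2. Preliminaries.** Throughout, $Q$ has a finite first moment, mean $b$ and characteristic function $\phi$. We use univariate notation, but this section holds without change in $R^d$. With the topology of coordinatewise convergence, $\nabla$ is compact and metrizable. For $p\in\nabla$ put

$$S(p)=b+\sum_j p_j(V_j-b).$$

The series converges absolutely a.s. Given that the weights equal $p$, the mean $\mu(P)$ is $S(p)$. As in Lemma 2 of Yamato (1984), its characteristic function is

$$\Phi_z(p)=Ee^{izS(p)}=e^{izb(1-\sum p_j)}\prod_j\phi(p_jz). \tag{2}$$

For a finite signed measure $\sigma$ on $\nabla$, with total variation $\|\sigma\|$, let

$$L\sigma(A)=\int\Pr\{S(p)\in A\}\,\sigma(dp).$$

Thus $L\pi$ is the distribution of $\mu(P)$ when the weights have distribution $\pi$. We write $\sum^*$ for summation over distinct indices $j(1),\dots,j(n)$ of positive weights, and put

$$m_{a(1),\dots,a(n)}(p)=\sum\nolimits^*p_{j(1)}^{a(1)}\cdots p_{j(n)}^{a(n)}.$$

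The first lemma is a standard part of Kingman's theory.

LEMMA 1. *If $\sigma(\nabla)=0$ and $\int m_{a(1),\dots,a(n)}\,d\sigma=0$ for all $n\ge1$ and all integers $a(i)\ge2$, then $\sigma=0$.*

PROOF. Since $p_j\le1/j$, the power sums $\sum p_j^a$, $a=2,3,\dots$, are continuous on $\nabla$. They separate points, because their behavior as $a\to\infty$ gives $p_1,p_2,\dots$ successively. Any product of them is a linear combination of the functions $m$ in the statement. The Stone–Weierstrass theorem completes the proof. ∎

LEMMA 2. *Each $\Phi_z$ is continuous on $\nabla$, and the following are equivalent:*

(a) *$Q$ is determining;*

(b) *$L\sigma=0$ implies $\sigma=0$;*

(c) *the linear span of the $\Phi_z$ is dense in $C(\nabla)$.*

PROOF. Given $\varepsilon>0$, write $V-b=V'+V''$, where $V'$ is bounded and centered and $E|V''|<\varepsilon$. Then for every $p\in\nabla$

$$E\Big|\sum_{j>n}p_j(V_j-b)\Big|\le(E|V'|^2/n)^{1/2}+\varepsilon.$$

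Hence $\Phi_z$ is a uniform limit of continuous functions of finitely many coordinates.

If $L\sigma=0$, then $\sigma(\nabla)=0$, so $\sigma$ is a multiple of the difference of two probability measures. Therefore (a) and (b) are equivalent. Since $\int\Phi_z\,d\sigma$ is the Fourier transform of $L\sigma$, the Hahn–Banach and Riesz theorems show that (b) and (c) are equivalent. ∎

We shall also use Jensen's inequality in the form

$$\Big(\sum p_j|V_j|\Big)^n\le\sum p_j|V_j|^n,\qquad n\ge1,\ p\in\nabla. \tag{3}$$

**3. Univariate case.** Let $T(x)=Q((x,\infty))$. We consider the conditions

$$EV^{2n}<\infty\ \text{ for all } n,\qquad\sum_{n=1}^\infty(EV^{2n})^{-1/(2n)}=\infty, \tag{4}$$

$$T(x)>0\ \text{ for all }x,\qquad\limsup_{x\to\infty}\frac{T(\lambda x)}{T(x)}>0\ \text{ for every }\lambda>1. \tag{5}$$

Condition (4) is Carleman's, and it holds if $Ee^{\varepsilon|V|}<\infty$ for some $\varepsilon>0$.

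Let $p^{(j)}\in\nabla$ be $p$ with its $j$th term deleted, without renormalization. For an integer $a\ge1$ define a finite signed measure on $\nabla$ by

$$D_a\sigma(A)=\int\sum_jp_j^a\,1_A(p^{(j)})\,\sigma(dp).$$

The next lemma shows that an identity between distributions of means survives the deletion of one weight. Its proof starts from the familiar idea that a large sum is caused by one large term. We expand to all orders in the sum of the remaining terms.

LEMMA 3. *Suppose that $b=0$ and that* (4) *and* (5) *hold. If $L\sigma$ vanishes on some half-line $(c,\infty)$, then $L(D_a\sigma)=0$ for every integer $a\ge1$.*

PROOF. Define a finite signed measure on $(0,1]\times R$ by

$$\Lambda(du,dy)=\int\sigma(dp)\sum_jp_j\,\delta_{p_j}(du)\Pr\{S(p^{(j)})\in dy\}.$$

By (3),

$$\int|y|^n\,d|\Lambda|\le\|\sigma\|\,E|V|^n. \tag{6}$$

Hence $\nu_k(du)=\int y^k\Lambda(du,dy)$ is a finite signed measure on $(0,1]$ for $k=0,1,\dots$. We prove by induction that every $\nu_k$ vanishes. Fix $k\ge0$ and suppose that $\nu_i=0$ for $i<k$.

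Fix an integer $m\ge2$ and a smooth function $\chi$ with $0\le\chi\le1$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $h(t)=t^m\chi(t)$. For $x>\max(1,c)$, let $G$ be the smooth function which vanishes on $(-\infty,x]$ and satisfies

$$G^{(k)}(y)=h(y/x).$$

It has polynomial growth, and $\int G\,d(L\sigma)=0$ by hypothesis. Below, $C$ denotes constants which may depend on $k,m,\chi,Q$ but not on $x$ or $p$.

We have $G(y)=x^kg(y/x)$, where $g$ is independent of $x$, vanishes on $(-\infty,1]$ and satisfies $|g''(t)|\le Ct^{m+k-2}$ for $t\ge1$. Therefore $|G''(y)|\le C|y|^n$ with $n=m+k$.

*Step 1. Reduction to one large term.* Write $S=S(p)$, $B_j=p_jV_j1\{V_j>x\}$ and $B=\sum B_j$. Since $\sum p_j\le1$, we have $S-B\le x$, and so $G(S-B)=0$. Hence

$$G(S)-\sum_j[G(S)-G(S-B_j)]=\sum_jB_j\int_0^1[G'(S-tB)-G'(S-tB_j)]\,dt.$$

All the arguments of $G'$ have absolute value at most $\sum p_l|V_l|$. By (3), the right side is bounded in absolute value by

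$$C\sum_lp_l|V_l|^n\sum_{i\ne j}B_iB_j.$$

By independence and the Schwarz inequality, the expectation of this bound is at most

$$C\,(E[V^{n+1};V>x])^2\le C\,T(x)\,E[V^{2n+2};V>x].$$

This is $o(T(x))$ as $x\to\infty$, uniformly in $p$.

The difference $G(S)-G(S-B_j)$ vanishes unless $V_j>x$. Also $S-p_jV_j$ is independent of $V_j$ and is distributed as $S(p^{(j)})$. Taking expectations and integrating with respect to $\sigma$, we obtain

$$\int_{v>x}Q(dv)\int H_{u,v}(y)\,\Lambda(du,dy)=o(T(x)), \tag{7}$$

where

$$H_{u,v}(y)=\frac{G(y+uv)-G(y)}{u}=v\int_0^1G'(y+tuv)\,dt.$$

*Step 2. Expansion in $y$.* Since $|h''(t)|\le C|t|^{m-2}$, we have for $v>x$ and $0<u\le1$

$$|H_{u,v}^{(k+1)}(y)|\le\frac v{x^2}\int_0^1\Big|h''\Big(\frac{y+tuv}x\Big)\Big|\,dt\le\frac Cx\Big(\frac vx\Big)^m(1+|y|)^m.$$

Expand $H_{u,v}$ about $y=0$ to order $k$. For fixed $v$ and $x$ the coefficients are bounded functions of $u$. Thus the terms of order $i<k$ integrate to zero against $\Lambda$, by the induction hypothesis. Moreover $H^{(k)}_{u,v}(0)=h(uv/x)/u$. Put

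$$A_m(x)=E[(V/x)^m;V>x],$$

so that $A_m(x)\ge T(x)$. By (6), the Taylor remainder contributes $O(A_m(x)/x)$ to (7). Consequently

$$\int_{v>x}Q(dv)\int\frac{h(uv/x)}u\,\nu_k(du)=o(A_m(x)). \tag{8}$$

*Step 3. Use of the tail condition.* The definition of $h$ gives

$$0\le u^{m-1}(v/x)^m-h(uv/x)/u\le2^{m-1}v/x.$$

Hence, with $A_1(x)=E[V/x;V>x]$, (8) implies

$$\Big|\int u^{m-1}\nu_k(du)\Big|\le2^{m-1}\|\nu_k\|\frac{A_1(x)}{A_m(x)}+o(1). \tag{9}$$

Let $\lambda>1$. By (5) there are $\delta\in(0,1]$ and a sequence of values $x\to\infty$, both independent of $m$, such that $T(\lambda x)\ge\delta T(x)$. Along this sequence $A_m(x)\ge\delta\lambda^mT(x)$. Hölder's inequality gives $A_1\le A_m^{1/m}T^{1-1/m}$, and so

$$A_1/A_m\le(T/A_m)^{1-1/m}\le\delta^{-1}\lambda^{1-m}.$$

Passing to the limit in (9), with $m$ fixed, we find

$$\Big|\int u^{m-1}\nu_k(du)\Big|\le\delta^{-1}\|\nu_k\|\,(2/\lambda)^{m-1},\qquad m=2,3,\dots.$$

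Since $\lambda$ is arbitrary, the moments $r_l=\int u^l\,d\nu_k$ satisfy $|r_l|^{1/l}\to0$. The Stieltjes transform $\int(\zeta-u)^{-1}\nu_k(du)$ equals $\sum r_l\zeta^{-l-1}$ for $|\zeta|>1$, so it extends analytically to all $\zeta\ne0$. By the Stieltjes inversion formula, $\nu_k=0$ on $(0,1]$. This completes the induction.

Finally, $L(D_a\sigma)(dy)=\int u^{a-1}\Lambda(du,dy)$, whose $k$th moment is $\int u^{a-1}d\nu_k=0$. Its positive and negative parts therefore have the same moments. By (4) and (6) these moments satisfy Carleman's condition, so the two parts are equal. ∎

PROPOSITION 1. *If $Q$ satisfies* (4) *and* (5)*, then $Q$ is determining. More strongly, if $\pi$ and $\pi'$ are distributions on $\nabla$ such that $L\pi$ and $L\pi'$ agree on some half-line $(c,\infty)$, then $\pi=\pi'$.*

PROOF. Centering $V$ preserves (4), since $E(V-b)^{2n}\le2^{2n}EV^{2n}$. It preserves (5), since $\lambda x+b\le2\lambda(x+b)$ for large $x$. We may therefore assume $b=0$.

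Put $\sigma=\pi-\pi'$. Repeated application of Lemma 3 gives

$$L(D_{a(n)}\cdots D_{a(1)}\sigma)=0.$$

The total mass of the left side is $\int m_{a(1),\dots,a(n)}\,d\sigma$. Hence $\sigma=0$ by Lemma 1. ∎

REMARK. Condition (5) holds if $Q$ is unbounded above and gives no mass to intervals $(x_n,nx_n]$ with $x_n\to\infty$. Thus a normal distribution conditioned to avoid such intervals, with $x_{n+1}>nx_n$, is determining. By starting far enough out, we can make it arbitrarily close to the normal distribution in total variation.

Next let $\tau$ be any positive nonincreasing function on $(0,\infty)$. Put mass $2^{-n}\min\{\tau(n!),e^{-n!}\}$ at $n!$ for each $n\ge1$, and put the remaining mass at 0. This distribution is determining and satisfies $\Pr\{|V|>x\}\le\tau(x)$ for all $x>0$. So a determining base can have an arbitrarily light tail.

PROPOSITION 2. (a) *For each $1\le r<\infty$, the determining distributions form a dense $G_\delta$ in the space of distributions with finite $r$th moment, under the Wasserstein metric $W_r$.*

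(b) *If $Q$ is determining, then distributions $\pi_n$ on $\nabla$ converge weakly to $\pi$ if and only if $L\pi_n$ converges weakly to $L\pi$.*

PROOF. (a) By coupling the variables $V_j$, we see that replacing $Q$ by $Q'$ changes $\Phi_z(p)$ by at most $|z|W_1(Q,Q')\le|z|W_r(Q,Q')$, uniformly in $p$. Let $f_1,f_2,\dots$ be dense in $C(\nabla)$. The set of $Q$ for which $f_i$ is at distance less than $1/n$ from the span of the $\Phi_z$ is therefore open. By Lemma 2, the determining distributions form the intersection of these sets.

The bounded distributions are dense. If a bounded distribution is mixed with an arbitrarily small proportion of the second example of the Remark, the result satisfies (4) and (5). This proves density.

(b) By Lemma 2, $\pi\mapsto L\pi$ is a continuous injection of a compact space. Hence it is a homeomorphism onto its image. ∎

Let $\pi_M$ denote the Poisson–Dirichlet distribution, that is, the distribution of the ranked weights of the Dirichlet process with parameter $MQ$, $M>0$. For a determining $Q$, a model (1) whose mean has the same distribution as the mean of that process must be that process. Moreover, convergence of random weights to $\pi_M$ can be verified on one real random variable.

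We now turn to bases which are not determining. The first result shows that the light tails of the Remark cannot be cut off altogether.

PROPOSITION 3. *No distribution on $R$ with bounded support is determining.*

PROOF. We may assume that $b=0$ and $|V|\le1$. The finite signed measures on $(0,1]$ form a commutative ring under multiplicative convolution $\circ$. This ring has no zero divisors, because the Mellin transform is injective and takes $\circ$ to the product of functions analytic in $\operatorname{Re}s>0$.

Let $e_1=(1,0,\dots)$, $e_2=(\frac12,\frac12,0,\dots)$ and $e_3=(\frac13,\frac13,\frac13,0,\dots)$. Let $\alpha_i$ and $\beta_i$ be the restrictions to $(0,1]$ of the distributions of $S(e_i)$ and $-S(e_i)$. Two homogeneous linear equations in three unknowns over an integral domain have a nonzero solution. So there are $\tau_1,\tau_2,\tau_3$ in the ring, not all zero, such that

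$$\sum_i\tau_i\circ\alpha_i=\sum_i\tau_i\circ\beta_i=0.$$

Let $\sigma_0$ be the sum of the images of the $\tau_i$ under the maps $t\mapsto te_i$. These maps are injective with disjoint ranges, so $\sigma_0\ne0$. Since $S(te_i)=tS(e_i)$, the measure $L\sigma_0$ is concentrated at 0. Subtract from $\sigma_0$ a mass $\sigma_0(\nabla)$ at the point $(0,0,\dots)$. The result is a nonzero measure $\sigma$ with $L\sigma=0$, and Lemma 2 applies. ∎

This proof uses weights of sum less than one. We do not know whether some bounded base on the line distinguishes all distributions of weights of sum one. For the classical bases the next proposition excludes this. Like Holroyd's example, it redistributes mass among three weights. The dimension count in the proof is the one used by Lipshitz (1988) for D-finite series.

PROPOSITION 4. *Suppose that $\phi$ is infinitely differentiable on $(0,\infty)$ and satisfies there a nontrivial homogeneous linear differential equation with polynomial coefficients. Then for every $M>0$ and $\varepsilon>0$ there is a distribution $\pi\ne\pi_M$, absolutely continuous with respect to $\pi_M$, such that*

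$$|d\pi/d\pi_M-1|\le\varepsilon\qquad\text{and}\qquad L\pi=L\pi_M.$$

REMARK. The hypothesis holds for the normal, gamma, beta and finitely supported distributions, and for the Student and Pareto distributions with finite mean. It is preserved by finite mixtures and convolutions.

PROOF. Write the equation as $q\phi^{(r)}=\sum_{i<r}q_i\phi^{(i)}$, where $q\ne0$ and all the polynomials have degree at most $d$. For $u,v,w=1-u-v$ and $z$ positive, put

$$F_{ijk}=\phi^{(i)}(uz)\phi^{(j)}(vz)\phi^{(k)}(wz),\qquad F=F_{000},\qquad U=q(uz)q(vz)q(wz).$$

For $i,j,k<r$, the functions $U\partial_uF_{ijk}$ and $U\partial_vF_{ijk}$ are linear combinations of these same $r^3$ functions. The coefficients are polynomials in $u,v,z$ of degree at most $3d+1$ in $z$. By induction, for $l+m\le N$ and where $U\neq0$,

$$U^N\partial_u^l\partial_v^mF=\sum_{i,j,k<r}C^{lm}_{ijk}(u,v,z)F_{ijk},$$

with polynomials $C^{lm}_{ijk}$ of degree at most $(3d+1)N$ in $z$. The same holds for the complex conjugate $\bar F$, with $\bar U$ in place of $U$.

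Taking the coefficients for $F$ and $\bar F$ together, we have $(N+1)(N+2)/2$ vectors in a free module of rank $2r^3((3d+1)N+1)$ over $\mathbb C[u,v]$. For large $N$ they are linearly dependent. Hence there is a nonzero operator

$$\mathcal D=\sum c_{lm}(u,v)\,\partial_u^l\partial_v^m,$$

with polynomial coefficients independent of $z$, which annihilates $F$ and $\bar F$. This holds first where $U\ne0$, and then everywhere by continuity. Replacing $\mathcal D$ by its real or imaginary part, we may suppose it real.

Choose a smooth real function $\eta$ with compact support in $\{u>v>w>0\}$ such that $\kappa=\mathcal D^*\eta\ne0$, where $\mathcal D^*$ is the formal adjoint. Integration by parts gives

$$\iint\kappa(u,v)F(u,v,z)\,du\,dv=0,\qquad z>0. \tag{10}$$

Letting $z\to0$, we also get $\iint\kappa=0$.

Generate the weights of the Dirichlet process by stick-breaking with independent beta$(1,M)$ factors (Sethuraman, 1994), and write the first three as $tu,tv,tw$. The vector $(t,u,v)$ has a positive continuous density on $\{0<t<1;\ u,v,w>0\}$. The remaining weights are $1-t$ times an independent copy of the whole sequence. Thus the characteristic function $\psi$ of the mean satisfies

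$$\psi(z)=E[F(u,v,tz)\,\psi((1-t)z)],\qquad z>0. \tag{11}$$

Add $\beta(t)\kappa(u,v)$ to the density of $(t,u,v)$, leaving the independent copy unchanged. Here $\beta\ne0$ is continuous with compact support in $(0,1)$, and is so small that the relative change of the density is at most $\min(\varepsilon,1)$. Let $\pi$ be the resulting distribution of the ranked weights. Then $|d\pi/d\pi_M-1|\le\varepsilon$. By (10) the right side of (11) is unchanged, so $L\pi=L\pi_M$.

Finally, take the support of $\beta$ so close to 1 that $tw>1-t$ on the support of $\beta\kappa$. There $tu,tv,tw$ are the three largest weights in order. Their distribution has therefore changed, and $\pi\ne\pi_M$. ∎

In view of Propositions 1 and 4, one might suspect that determining bases have to be constructed for the purpose. The following one arises naturally. It also shows that (4) is not necessary.

PROPOSITION 5. *Let $X_1,X_2,\dots$ be independent $N(-3/4,1)$ variables, and let $H=\max_{n\ge0}(X_1+\cdots+X_n)$. The distribution of $V=e^H$ is determining.*

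PROOF. Put $\theta(s)=\exp(s^2/2-3s/4)$. For $0<s<3/2$ we have $EV^s\le\sum\theta(s)^n<\infty$. As $V\ge1$, the function $K(s)=EV^s$ is analytic for $\operatorname{Re}s<3/2$.

If $X$ is a further independent step, then $H$ is distributed as $(H+X)^+$. The identity $e^{sy^+}+e^{-sy^-}=e^{sy}+1$ gives the Wiener–Hopf relation

$$K(s)=\frac{1-Ee^{-s(H+X)^-}}{1-\theta(s)}.$$

The numerator is bounded, analytic and free of zeros in $\operatorname{Re}s>0$. Thus $K$ is meromorphic in the plane, and is bounded on every vertical strip for large $|\operatorname{Im}s|$. Its poles are simple and are exactly the points

$$\gamma_k=\tfrac34+\big(\tfrac9{16}+4\pi ik\big)^{1/2},\qquad k\in\mathbb Z,$$

where the principal root is taken.

Let $\mathcal E=\{1,2,\dots\}\cup\{\gamma_k\}$. All its elements have real part at least 1, and only finitely many have real part below a given bound. In the formula

$$Ee^{-tV}=\frac1{2\pi i}\int_{\operatorname{Re}s=-1/2}\Gamma(-s)K(s)t^s\,ds,\qquad t>0,$$

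move the contour to a line $\operatorname{Re}s=N>1$ which contains no pole. This gives

$$\ell(t):=Ee^{-tV}-1=\sum_{\gamma\in\mathcal E,\ \operatorname{Re}\gamma<N}b_\gamma t^\gamma+O(t^N), \tag{12}$$

where $b_{\gamma_k}\ne0$ for every $k$.

We have

$$Ee^{-tS(p)}=e^{-tb(1-\sum p_j)}\sum_{n\ge0}\frac1{n!}\sum\nolimits^*\ell(p_{j(1)}t)\cdots\ell(p_{j(n)}t).$$

The $n$th term of the series is at most $(bt)^n/n!$ in absolute value. Insert (12), using $|p_j^\gamma|\le p_j$ and $p_j^N\le p_j$. As $t\to0$ we obtain, uniformly in $p$,

$$Ee^{-tS(p)}=1+\sum_{\operatorname{Re}\omega<N}c_\omega(p)t^\omega+O(t^N).$$

Here $\omega$ runs over the distinct finite sums of elements of $\mathcal E$, and the $c_\omega$ are bounded and measurable. Suppose that $L\sigma=0$. Then $\sigma(\nabla)=0$, and the uniqueness of such expansions gives $\int c_\omega\,d\sigma=0$ for every $\omega$.

The number $\xi=4\pi i$ is transcendental, by Lindemann's theorem. Hence no nonempty product of distinct numbers $9/16+k\xi$, $k\ne0$, is a square in $\mathbb Q(\xi)$. By Kummer theory, their square roots together with 1 are linearly independent over $\mathbb Q$. The elements of $\mathcal E$ other than the $\gamma_k$, $k\ne0$, are positive rationals.

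It follows that $\omega=\gamma_{k(1)}+\cdots+\gamma_{k(n)}$, with all $k(i)\ge1$, has no other representation as a sum of elements of $\mathcal E$, apart from order. So $c_\omega$ is a nonzero constant times $m_{\gamma_{k(1)},\dots,\gamma_{k(n)}}$.

The function $\int m_{s(1),\dots,s(n)}\,d\sigma$ is bounded and analytic for $\operatorname{Re}s(i)>1$, and we have shown that it vanishes on $\{\gamma_1,\gamma_2,\dots\}^n$. Both $\operatorname{Re}\gamma_k$ and $|\gamma_k|$ are of order $k^{1/2}$, so

$$\sum_{k\ge1}\frac{\operatorname{Re}\gamma_k-1}{1+|\gamma_k|^2}=\infty.$$

By Blaschke's theorem, applied to one variable at a time, the function vanishes identically. Lemma 1 gives $\sigma=0$. ∎

**4. Multivariate case.** Now let $Q$ be a distribution on $R^d$, $d\ge2$, so that $\mu(P)$ is a vector. If some linear image of $Q$ is determining, then so is $Q$. In particular Proposition 1 applies whenever one linear form in $V$ satisfies (4) and (5). Proposition 3, however, has no multivariate counterpart.

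To see this we need an entire function whose dilates, suitably normalized, approximate every continuous function vanishing at 0. The construction by widely separated blocks follows the pattern of Doeblin's universal laws (Feller, 1971, XVII.9) and of the universal entire functions of MacLane (1952).

LEMMA 4. *Let $0<\delta_n\le1/n!$ for $n\ge2$. There is an entire function $g(s)=s/2+\sum_{n\ge2}a_ns^n$, with real coefficients $|a_n|\le\delta_n$, which has the following property. Every real continuous function $f$ on $[0,1]$ with $f(0)=0$ is a uniform limit of functions $u\mapsto c\,g(su)$ with $c,s>0$.*

PROOF. Let $f_1,f_2,\dots$ be dense in the space of such $f$, each term being repeated infinitely often. Put $G_0(s)=s/2$ and $s_0=1$.

Suppose that the polynomial $G_{i-1}$, of degree $n_i$, and the number $s_{i-1}$ have been defined. By the Stone–Weierstrass theorem there is a real polynomial $R_i(u)$, divisible by $u^{n_i+2}$, which is within $1/i$ of $f_i$ on $[0,1]$. Put

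$$B_i(s)=s_i^{n_i+1}R_i(s/s_i),\qquad G_i=G_{i-1}+B_i.$$

As $s_i\to\infty$, the coefficients of $B_i$ tend to 0, and $s_i^{-n_i-1}G_{i-1}(s_iu)$ tends to 0 uniformly on $[0,1]$. Choose $s_i\ge s_{i-1}$ so large that:

- the coefficients of $B_i$ obey the bounds $\delta_n$;
- $|B_i|\le2^{-i}$ on $[0,s_{i-1}]$;
- $s_i^{-n_i-1}|G_{i-1}(s_iu)|\le1/i$ on $[0,1]$.

The $B_i$ involve disjoint sets of powers, so $g=\lim G_i$ has the required form. On $[0,1]$,

$$|s_i^{-n_i-1}g(s_iu)-f_i(u)|\le2/i+2^{-i},$$

which proves the lemma. ∎

PROPOSITION 6. *For every $\varepsilon\in(0,1)$ there is a determining distribution on the unit disc of $R^2$ whose density $w$, with respect to the uniform distribution, is real analytic and satisfies $|w-1|\le\varepsilon$. Consequently there are determining distributions with bounded support in $R^d$ for every $d\ge2$.*

PROOF. Identify $R^2$ with the complex plane. By Lemma 4 we can choose real numbers $c_n$, with $|c_n|\le\varepsilon2^{-n-1}/(n+1)!$, such that

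$$g(s)=\frac s2+\sum_{n\ge1}\frac{c_ns^{n+1}}{(n+3)!}$$

has the approximation property of that lemma. Put

$$w(\zeta)=1+\sum_{n\ge1}c_n(\zeta^n+\bar\zeta^n)\big((n+2)|\zeta|^2-(n+1)\big).$$

This function is real analytic, satisfies $|w-1|\le\varepsilon$ on the disc, and has average 1 there. Let $V$ have density $w$.

Under the uniform distribution, $|\zeta|^2$ is uniform on $[0,1]$ and independent of the argument of $\zeta$. Hence $E|V|^2=1/2$ and, for $n\ge1$,

$$EV^n=c_n\int_0^1x^n\big((n+2)x-(n+1)\big)dx=0,$$

$$E\bar VV^{n+1}=c_n\int_0^1x^{n+1}\big((n+2)x-(n+1)\big)dx=\frac{c_n}{(n+2)(n+3)}.$$

Writing $g_k(s)=E\bar V^ke^{sV}$, we therefore have

$$b=0,\qquad g_0\equiv1,\qquad g_1=g. \tag{13}$$

Suppose that $L\sigma=0$. Define finite symmetric signed measures on $(0,1]^n$ by

$$\rho_n=\int\sigma(dp)\sum\nolimits^*p_{j(1)}\cdots p_{j(n)}\,\delta_{(p_{j(1)},\dots,p_{j(n)})}.$$

In $E[\overline{S(p)}^{\,n}e^{sS(p)}]$, expand the power as a sum over $n$ indices, and group the terms according to which indices coincide. Each $V_j$ whose index does not occur contributes the factor $g_0(sp_j)=1$. All the sums converge absolutely, since $|V|\le1$. Integration with respect to $\sigma$ gives

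$$0=\sum\int\prod_{i=1}^ru_i^{k(i)-1}g_{k(i)}(su_i)\,\rho_r(du). \tag{14}$$

The sum is over the partitions of $\{1,\dots,n\}$, where $r$ is the number of blocks and $k(1),\dots,k(r)$ are their sizes.

Assume inductively that $\rho_r=0$ for $1\le r<n$. Only the partition into singletons then remains in (14), and so

$$\int g(su_1)\cdots g(su_n)\,\rho_n(du)=0\qquad\text{for all }s>0.$$

By the choice of $g$, we get $\int f(u_1)\cdots f(u_n)\,d\rho_n=0$ for every real continuous $f$ with $f(0)=0$. Since $\rho_n$ is symmetric, polarization gives the same equality for products $f_1(u_1)\cdots f_n(u_n)$ of such functions. Hence $\rho_n=0$.

Thus all the $\rho_n$ vanish. Since $\sigma(\nabla)=0$, Lemma 1 gives $\sigma=0$, and the distribution of $V$ is determining. For $d>2$, take its product with the uniform distribution on $[0,1]^{d-2}$. ∎

REMARK. The uniform distribution on the disc is itself not determining. With this base the distribution of the mean is rotation invariant, so it is fixed by that of the first coordinate, to which Proposition 3 applies.

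The identity $g_0\equiv1$ in (13) is a bounded analogue of the identity $Ee^{is(V-i)}=1$, $s\ge0$, for a standard Cauchy variable, which underlies Proposition 1 of Yamato (1984). In the Cauchy case it removes all the weights from the distribution of the mean. In (14) it removes all but $n$ of them, so that their joint distribution can be recovered one order at a time.
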